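# Windmills and Hyperpaths: A Square-Root Law for Maximum Bounded Path-Width Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karger and Srebro introduced windmill farms as a step toward learning Markov networks of bounded treewidth. We ask how well one can approximate the best farm, or the best network whose junction tree is a path, in terms of both the width $k$ and the order of the interactions being modeled.

When weights lie on sets of at most $d+1$ vertices, we show that the best polynomial-time ratio for both problems is $(\Theta(k/d))^{d/2}$, unless P = NP. In particular, the heaviest subgraph of pathwidth $k$, or of treedepth $k$, can be approximated to within $\Theta(\sqrt k)$ and no better. The lower bound holds even if the output may have any constant treewidth. For the likelihood gain of a Markov network of pathwidth $k$, the best ratio is $2^{\Theta(k)}$ on discrete data and $\Theta(\sqrt k)$ on well-conditioned Gaussian data.

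## 1 Introduction

This paper concerns two relatives of the maximum hypertree problem of Karger and Srebro [KS01]. In one, the solution must be a windmill farm, the shallow structure that their algorithm outputs. In the other, it must be a hyperpath, a hypertree whose cliques are arranged in a line. We give an approximation algorithm for both problems and a matching hardness result.

**1.1 The Problem.** The input assigns a non-negative weight $w(h)$ to small sets $h$ of vertices. The weight $w(G)$ of a graph is the total weight of its cliques, maximal or not. Learning a Markov network amounts to finding a heavy graph in which inference is cheap.

Treewidth $k$ bounds the time that inference takes, and the two classes studied here also bound its memory. A network of *pathwidth* $k$ can be evaluated in one sweep that keeps a single table over $k+1$ variables. A *$k$-windmill farm* is a rooted forest with $k+1$ levels in which every vertex is joined to its ancestors. It has pathwidth at most $k$ and can be evaluated by recursive conditioning, with no intermediate tables.

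The guarantees of [KS01] depend on $k$ alone. But a model is often much wider than its interactions, which may be only pairwise. For pairwise weights, the maximum spanning tree of Chow and Liu [CL68] gives ratio $2k$ for both our problems: the optimum is a union of $k$ forests, and a tree is a union of two star forests. This solution makes no use of the width it is allowed. How much of that width can an efficient algorithm exploit?

**1.2 Our Results.** A weight function has *order* $d$ if it is supported on sets of between $2$ and $d+1$ vertices. Edge weights have order 1. We write $n$ for the number of vertices.

THEOREM 1.1. *Fix integers $1\le d\le k$, and consider non-negative weights of order $d$.*

*(a) A deterministic algorithm finds a $k$-windmill farm $F$ such that every graph $G$ of pathwidth at most $k$ satisfies*
$$w(G)\le 32\left(700\left\lceil\sqrt{k/d}\,\right\rceil\right)^d w(F).$$
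*Its running time is $n^{O(\sqrt{kd})}$ times a polynomial in the bit length of the weights, and $F$ has $O(\sqrt{kd})$ levels.*

*(b) For every constant $K\ge k$, and with weights in $[0,1]$, it is NP-hard to distinguish instances that have a $k$-windmill farm of weight at least $1$ from instances in which every graph of treewidth at most $K$ has weight at most*
$$\left(10\big/\sqrt{\lfloor k/d\rfloor}\right)^d .$$

So, unless P = NP, the best ratio for either problem lies between $(ck/d)^{d/2}$ and $(Ck/d)^{d/2}$, for absolute constants $c,C>0$. For edge weights it is $\Theta(\sqrt k)$. For $d\ge k/400$ it is $2^{\Theta(k)}$, by applying (b) with order $\lfloor k/400\rfloor$.

The two parts also answer the question about width. For edge weights, an output of width $O(\sqrt k)$ already attains the optimal ratio, and no larger constant width improves it by more than a constant factor.

The proof has three ingredients.

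- A cover theorem for hyperpaths. Windmills capture a $2^{-O(d)}$ fraction of the weight, *independently of $k$*.
- A linear program describing a randomly *thinned* farm. Rounding the windmill program gives a vertex about one competing position per ancestor. Keeping each vertex with probability $\rho$ reduces both the number of ancestors and the competition from each, so $k$ competitors become $\rho^2k$. This is the source of the square root.
- A reduction in which the same square root appears because a critical branching process needs a population of about $t^2$ to last $t$ generations.

**1.3 Related Work.** The closest work is [KS01]. It gives ratio $8^kk!$ for windmill farms and shows that problem to be max-SNP hard. Its ratio $8^kk!(k+1)!$ for hypertrees applies to hyperpaths too. We know of no published ratio $o(k)$ for edge weights in either of our problems, and of no published lower bound that grows with a fixed $k$. Theorem 1.1(b) also applies to hypertrees, where it excludes the ratio independent of $k$ that [KS01] asked about.

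Liang and Srebro [LS05] studied how much of a general hypertree windmills can capture. Dvořák and Sereni [DS20] delete a small fraction of the vertex weight of a bounded-treewidth graph to obtain bounded treedepth, with a depth bound at least exponential in the width. Hatzel et al. [HJM+23] bound treedepth in terms of pathwidth and the longest path. We need depth linear in the width, with no assumption on path lengths.

Several of our techniques are borrowed. Our linear program is that of [KS01] with a scaled right-hand side. Top-down rounding is due to Garg, Konjevod and Ravi [GKR00], and was used on path variables by Bateni, Charikar and Guruswami [BCG09]. Bamas and Rohwedder [BR23] reduce congestion by discarding a fraction of the children at every level, as we do. Our reduction follows Halperin and Krauthgamer [HK03] (see also [HKK+07]) in placing a covering problem in the style of Feige [Fei98] at every node of a tree. In our setting a solution need not be connected in that tree, and its budget must be enforced by treewidth alone. Encoding weights by biased parities is due to Srebro [Sre01].

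## 2 Maximum-Likelihood Networks of Bounded Pathwidth

This section draws the consequences of Theorem 1.1 for learning. The later proofs do not depend on it.

The vertices of a triangulated graph $G$ can be ordered so that the set $B(v)$ of earlier neighbors of each $v$ is a clique. Per sample, the maximum log-likelihood over $G$ exceeds that of the independent model by
$$\operatorname{gain}(G)=\sum_v I(X_v;X_{B(v)}).$$
Here mutual information, in nats, is taken under the empirical distribution, or for Gaussian models under the Gaussian with the sample covariance [Lau96, KS01]. A graph can be triangulated without raising its pathwidth or lowering its likelihood, so only triangulated graphs need be considered. Farms are triangulated.

LEMMA 2.1. *Let $G$ be triangulated, with cliques of size at most $k+1$.*

*(a) For discrete data, put $w(h)=\min_{v\in h}I(X_v;X_{h-v})$. Then $\operatorname{gain}(G)\le w(G)\le 2^k\operatorname{gain}(G)$.*

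*(b) For a Gaussian whose correlation matrix $\Sigma$ has eigenvalues in $[\lambda,\Lambda]$, put $w(uv)=\Sigma_{uv}^2$. Then $w(G)/(2\Lambda)\le\operatorname{gain}(G)\le w(G)/(2\lambda^2)$.*

*Proof.* (a) At most $2^k$ cliques have last vertex $v$, and each weighs at most $I(X_v;X_{B(v)})$. This gives the second inequality.

For the first, it suffices to show that $I(X_v;X_A)\le\sum_{\emptyset\ne A'\subseteq A}w(A'+v)$, which we do by induction on $|A|$. If the minimum defining $w(A+v)$ is attained at $v$, this is immediate. If it is attained at $u\in A$, the chain rule gives
$$I(X_v;X_A)=I(X_v;X_{A-u})+I(X_v;X_u\mid X_{A-u})\le I(X_v;X_{A-u})+w(A+v).$$

(b) Let $B=B(v)$ and $s=\sum_{u\in B}\Sigma_{uv}^2$. Then $I(X_v;X_B)=-\frac12\ln(1-r)$, where $r=\Sigma_{vB}\Sigma_{BB}^{-1}\Sigma_{Bv}\in[s/\Lambda,s/\lambda]$. The conditional variance $1-r$ is at least $\lambda$. Apply $r\le-\ln(1-r)\le r/(1-r)$ and sum over $v$. ∎

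COROLLARY 2.1. *Unless P = NP, the best polynomial-time ratio for the gain of a Markov network of fixed pathwidth $k$ is $2^{\Theta(k)}$ on discrete samples. For Gaussian correlation matrices of condition number at most any fixed $\kappa>1$, it is $\Theta(\sqrt k)$. The same holds for $k$-windmill farms.*

*Proof.* Lemma 2.1 and Theorem 1.1(a) give the ratios $2^{O(k)}$ and $O(\kappa^2\sqrt k)$.

For the lower bounds, take an instance from Theorem 1.1(b) and put $c_h=\lfloor Q\sqrt{w(h)}\rfloor$. Then $|c_h^2/Q^2-w(h)|\le 2/Q$. For a sufficiently large polynomial $Q$, the weights $c_h^2$ have the same gap up to a factor $1+o(1)$. Let $S=\sum_h c_h$ and $M=4nS^3$.

In the Gaussian case take $d=1$, and set $\Sigma_{uv}=c_{uv}/M$ off the diagonal. The eigenvalues lie within $S/M=o(1)$ of $1$, so Lemma 2.1(b) transfers the gap.

In the discrete case take $d=\lfloor k/400\rfloor$. Start from a $(2k+2)$-wise uniform sample in $\{\pm1\}^n$ of size $n^{O(k)}$ [ABI86]. Repeat each of its points $x$ exactly $M+\sum_h c_h\chi_h(x)$ times, where $\chi_h(x)=\prod_{v\in h}x_v$. The marginal on a set $U$ of at most $k+1$ variables then has density $1+M^{-1}\sum_{h\subseteq U}c_h\chi_h$. Since $|(1+f)\ln(1+f)-f-f^2/2|\le|f|^3$ for $|f|\le1/2$, its divergence from the uniform distribution is
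$$\Delta(U)=\frac1{2M^2}\sum_{h\subseteq U}c_h^2\ \pm\ (S/M)^3 .$$
Each $X_v$ is uniform, so $I(X_v;X_B)=\Delta(B+v)-\Delta(B)$. Hence $2M^2\operatorname{gain}(G)$ is within $1$ of the weight of $G$ under the weights $c_h^2$, and the gap again transfers. ∎

## 3 Problem Definition

DEFINITION 3.1. *A* path decomposition *of a graph is a sequence of vertex sets, called* bags, *such that every edge lies in a bag and the bags containing any one vertex are consecutive. The graph has* pathwidth *at most $k$ if it has such a decomposition with bags of size at most $k+1$.*

Every clique lies in some bag, because pairwise intersecting intervals have a common point.

DEFINITION 3.2. *In a rooted forest, the* root path *of a vertex lists its ancestors from the root down, ending with the vertex itself. A set is* covered *if it lies on a root path. A* $k$-windmill farm *is a rooted forest whose root paths have at most $k+1$ vertices.*

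We identify a rooted forest with the graph joining each vertex to its ancestors. The cliques of this graph are the covered sets. Listing the root-to-leaf paths in depth-first order shows that a $k$-windmill farm has pathwidth at most $k$. The subgraphs of $k$-windmill farms are exactly the graphs of treedepth at most $k+1$.

The two problems are as follows.

> Given a vertex set $V$ and non-negative weights $w$ of order $d$, maximize $w(G)$ over all graphs of pathwidth at most $k$ (*maximum hyperpath*), or over all $k$-windmill farms (*maximum farm*).

## 4 Windmills in Hyperpaths

The cover theorem of [KS01] loses a factor $(k+1)!$. For a hyperpath, we can lay the weight out along a line and round the interval of each vertex to a dyadic one. The loss then does not depend on $k$.

THEOREM 4.1. (HYPERPATH COVER THEOREM) *Let $G$ have pathwidth at most $k$, and let $w$ be non-negative of order $d$. Some rooted forest $F$ with at most $8(k+1)$ levels has $w(F)\ge 2^{-(d+2)}w(G)$.*

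*Proof.* For each clique of positive weight, choose a bag containing it, and list these cliques in the order of their bags. In this order, tile $[0,w(G))$ by half-open segments $J_h$ of length $w(h)$. Vertices in no listed clique can be left isolated. For every other vertex $v$, let $I_v$ be the smallest interval containing all $J_h$ with $v\in h$.

If $I_v$ meets $J_h$, then $v$ belongs to a clique listed no later than $h$ and to one listed no earlier. So $v$ is in the bag chosen for $h$. Every point thus lies in at most $k+1$ of the intervals, and
$$\sum_v|I_v|\le(k+1)\,w(G).$$

Cover $I_v$ by two consecutive half-open dyadic intervals whose common length lies in $[|I_v|,2|I_v|)$, and call their union $I_v^+$. Call a point *light* if it lies in at most $8(k+1)$ of the sets $I_v^+$. Since $\sum_v|I_v^+|\le4(k+1)w(G)$, at least half of $[0,w(G))$ is light.

Each vertex $v$ now chooses one of its two dyadic intervals, $C_v$, by an independent fair coin. Make $u$ an ancestor of $v$ if $C_u\supseteq C_v$, breaking ties between equal intervals by a fixed order on $V$. Dyadic intervals are nested or disjoint, so this defines a rooted forest. Obtain $F$ by isolating every vertex whose root path has more than $8(k+1)$ vertices.

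Let $t\in J_h$ be light. With probability $2^{-|h|}\ge2^{-(d+1)}$, every $v\in h$ has $t\in C_v$. The vertices of $h$ are then pairwise comparable. All their ancestors $u$ have $t\in C_u\subseteq I_u^+$, so no vertex of $h$ is isolated in the last step, and $F$ covers $h$. Integrating over light points gives $\mathbf E[w(F)]\ge2^{-(d+1)}w(G)/2$. ∎

COROLLARY 4.1. *Under the same hypotheses, some $k$-windmill farm has weight at least $\frac12(16e)^{-(d+1)}w(G)$.*

*Proof.* Keep a random $k+1$ of the $8(k+1)$ levels, with the inherited ancestor relation. A covered set of size $r$ survives with probability $\binom{k+1}{r}/\binom{8(k+1)}{r}\ge(8e)^{-r}$. ∎

## 5 Hardness Results

We now prove Theorem 1.1(b). Put $m=\lfloor k/d\rfloor$ and $\epsilon=1/(4k^2)$. In this section, constants in $O(\cdot)$ depend only on $k$.

The instance has $d$ phases of $m$ levels each, followed by a layer of terminals. In a good farm, every terminal has $m$ useful ancestors in each phase. If the underlying Label Cover instance is far from satisfiable, a narrow graph will give it, in effect, only $O(\sqrt m)$ per phase.

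**5.1 Probes.** A Label Cover instance is a biregular bipartite graph with sides $\mathcal X,\mathcal Y$ and a map $\pi_{xy}:[R]\to[R]$ on each edge. A labeling $\sigma$ satisfies the edge $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. We use the following consequence of the PCP theorem and parallel repetition [ALM+98, AS98, Raz98], in the regular form obtained from [Fei98].

THEOREM 5.1. *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies at most an $\eta$ fraction (NO).*

Take $\eta=\epsilon^3/4$. A *probe* is a random subset of $\mathcal X\times[R]$, drawn as follows. Choose $y\in\mathcal Y$ uniformly. For each $b\in[R]$, independently choose a uniform neighbor $x_b$ of $y$. Output
$$\Pi=\bigcup_{b\in[R]}\{(x_b,a):\pi_{x_by}(a)=b\}.$$

LEMMA 5.1. *(a) Each pair $(x,a)$ lies in $\Pi$ with probability $1/|\mathcal X|$.*

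*(b) If $\sigma$ satisfies all edges, then $\Pi$ contains exactly one pair of the form $(x,\sigma(x))$.*

*(c) In a NO instance, every $A\subseteq\mathcal X\times[R]$ meets $\Pi$ with probability at most $1-e^{-|A|/|\mathcal X|}+\epsilon$.*

*Proof.* The pair $(x,a)$ lies in $\Pi$ exactly when $y$ is adjacent to $x$ and $x_b=x$ for $b=\pi_{xy}(a)$. Biregularity gives (a). In (b), the unique pair comes from $b=\sigma(y)$.

For (c), put $\lambda=|A|/|\mathcal X|$. We may assume $\lambda\le1/\epsilon$, since otherwise the bound exceeds 1. Let $A_x=\{a:(x,a)\in A\}$. Let $\phi_{yb}$ be the fraction of neighbors $x$ of $y$ with $b\in\pi_{xy}(A_x)$, and put $s_y=\sum_b\phi_{yb}$. Then $\mathbf E[s_y]\le\lambda$.

Label each $y$ by a $b$ maximizing $\phi_{yb}$, and each $x$ by a random element of $A_x$ if there is one. Let $\ell=2/\epsilon^2$. At most a $\lambda/\ell$ fraction of the edges have $|A_x|>\ell$. Any other edge whose label at $y$ lies in $\pi_{xy}(A_x)$ is satisfied with probability at least $1/\ell$. Hence
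$$\mathbf E\big[\max_b\phi_{yb}\big]\le\lambda/\ell+\ell\eta\le\epsilon .$$

Given $y$, the probe misses $A$ with probability $\prod_b(1-\phi_{yb})$. Replace the factors one at a time by $e^{-\phi_{yb}}$, using $0\le e^{-\phi}-(1-\phi)\le\phi^2/2$. This gives
$$e^{-s_y}-\prod_b(1-\phi_{yb})\le\tfrac12\sum_b\phi_{yb}^2\,e^{1-s_y}\le\max_b\phi_{yb},$$
where the last step uses $se^{1-s}\le1$. By Jensen's inequality, the probe misses $A$ with probability at least $e^{-\lambda}-\epsilon$. ∎

**5.2 The Instance.** Levels $1,\dots,dm$ are divided into $d$ *phases* of $m$ consecutive levels. The vertices of each level will be the outcomes of a random experiment, and $\mu(u)>0$ denotes the probability of $u$. Every experiment includes an independent uniform *tag* in $[N]$, where $N$ is a large multiple of $K+1$.

Along with the vertices we build a rooted tree of *slots*, which are the positions a vertex might occupy. The root slot has level 0 and $\mu=1$. Every other slot $p$ has a parent one level up, a *label* in $\mathcal X\times[R]$, and an *owner* $u$, which is a vertex of its own level. We set $\mu(p)=\mu(u)$, and extend $\mu$ additively to sets. For every slot $q$ above level $dm$ and every label $(x,a)$, we will have

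$$(5.1)\qquad \mu\big(\{\text{children of }q\text{ with label }(x,a)\}\big)=\mu(q)/|\mathcal X| .$$

To *draw an $(x,a)$-child* of $q$ is to choose each such child $p$ with probability $|\mathcal X|\mu(p)/\mu(q)$.

A *bush* of height $j$ is a random subtree grown from the root slot. Each slot reached above level $j$ takes a fresh probe, and independently draws an $(x,a)$-child for every $(x,a)$ in that probe. By Lemma 5.1(a), a child $p$ of a reached slot $q$ is reached with probability $\mu(p)/\mu(q)$. So every slot $p$ of level at most $j$ lies in the bush with probability $\mu(p)$.

Suppose all levels above $i=(s-1)m+t$ have been built, where $1\le t\le m$. The experiment for level $i$ is:

1. Draw a tag, a bush of height $(s-1)m$, and uniform $x_1,\dots,x_t\in\mathcal X$, all independently.
2. For each slot $q_0$ of the bush at level $(s-1)m$ and each $(a_1,\dots,a_t)\in[R]^t$, independently draw a *thread* $q_1,\dots,q_{t-1}$, where $q_l$ is an $(x_l,a_l)$-child of $q_{l-1}$. For $t=1$ the threads are empty.

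For each of its threads, the resulting vertex owns one new slot, with parent $q_{t-1}$ and label $(x_t,a_t)$.

To verify (5.1), note that $q$ and $(x,a)$ determine $q_0,\dots,q_{t-1}$ and all the pairs $(x_l,a_l)$. The experiment produces this thread with probability
$$\mu(q_0)\,|\mathcal X|^{-t}\prod_{l=1}^{t-1}\frac{|\mathcal X|\,\mu(q_l)}{\mu(q_{l-1})}=\frac{\mu(q)}{|\mathcal X|}.$$
The parents and labels of a vertex's slots do not depend on its tag. Therefore, *whenever a child is drawn, the tag of its owner is uniform, given all earlier draws*.

A *terminal* is an outcome of one last experiment, which draws a tag and a bush of height $dm$. Call a path in this bush *full* if it runs from the root slot to level $dm$. The weights are as follows.

> A set has weight $\mu(v)/m^d$ if it consists of a terminal $v$ and the owners of $d$ slots, one from each phase, on a common full path of the bush of $v$. All other sets have weight zero.

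A probe has at most $R^2$ elements. So an outcome is a list of $O(1)$ earlier slots, elements of $\mathcal X$ and tags, and each vertex owns $O(1)$ slots. There are at most $k$ levels, so the instance and its rational weights can be computed in polynomial time.

LEMMA 5.2. *In a YES instance, some $k$-windmill farm has weight at least 1.*

*Proof.* Let $\sigma$ satisfy all edges. Call a slot *true* if all labels on its path from the root have the form $(x,\sigma(x))$. By Lemma 5.1(b), every bush has exactly one true slot at each of its levels. So each non-terminal vertex owns exactly one true slot, given by the true $q_0$ and by $a_l=\sigma(x_l)$.

Place each such vertex in its true slot and discard the root slot. Attach each terminal below the true level-$dm$ slot of its bush. The resulting forest has $dm+1\le k+1$ levels. At each terminal $v$ it covers $m^d$ sets of weight $\mu(v)/m^d$. ∎

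**5.3 A Branching Bound.** For the rest of the section, assume a NO instance. The next lemma says that placing $t$ marked slots on one path of a bush costs about $t^2$, even if the marked slots need not be consecutive.

LEMMA 5.3. *Let $A$ be a set of non-root slots. Let $H$ be the largest number of slots of $A$ on one downward path in a bush of height $dm$. Then for $1\le t\le k$,*
$$\Pr[H\ge t]\le15\,\mu(A)/t^2 .$$

*Proof.* Grow a bush starting from a slot $p$. Let $Z(p)$ be its expected number of slots in $A$, counting $p$ itself. Let $\alpha_j(p)$ be the probability that it has a downward path with at least $j$ slots in $A$. We prove, from the bottom level upward, that

$$(5.2)\qquad 5t\,Z(p)\ge\sum_{j=1}^tj^2\alpha_j(p).$$

At the root $Z=\mu(A)$, and the right side is at least $\frac13t^3\Pr[H\ge t]$. So (5.2) implies the lemma.

Fix $p$, and put $\lambda_j=\sum_c\frac{\mu(c)}{\mu(p)}\alpha_j(c)$, summed over the children $c$ of $p$. The induction hypothesis gives
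$$5t\,Z(p)\ge5t\cdot\mathbf 1[p\in A]+\sum_{j=1}^tj^2\lambda_j .$$
Let $\beta_j$ be the probability that some drawn child of $p$ starts a path with at least $j$ slots in $A$. A union bound gives $\beta_j\le\lambda_j$. If $p\notin A$, then $\alpha_j(p)=\beta_j$, and (5.2) follows.

For $p\in A$ we need a better bound on $\beta_j$. Draw a child and its bush for *every* label, and only then draw the probe of $p$. The set of labels whose child starts such a path is independent of the probe, and has expected size $\lambda_j|\mathcal X|$. Lemma 5.1(c) and concavity give $\beta_j\le1-e^{-\lambda_j}+\epsilon$. Since $-\ln(1-z)\ge z+z^2/2$ on $[0,1)$, it follows that
$$\lambda_j\ge\beta_j+\beta_j^2/2-2\epsilon .$$
This inequality is trivial if $\beta_j<\epsilon$, which includes the bottom level, where $\beta_j=\lambda_j=0$. Using $2\epsilon j^2\le\frac12$ and $2j+1\le3j$, we get
$$j^2\lambda_j-(j+1)^2\beta_j\ \ge\ \tfrac12(j\beta_j)^2-3j\beta_j-\tfrac12\ \ge\ -5 .$$
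Now $\alpha_1(p)=1$ and $\alpha_{j+1}(p)=\beta_j$. So the left side of (5.2) exceeds the right side by at least $5t-1-5(t-1)>0$. ∎

**5.4 Narrow Graphs.** Let $G$ have treewidth at most $K$. Adding edges cannot lower its weight, so we may assume it is triangulated with cliques of size at most $K+1$. Order the vertices so that each $u$, together with its earlier neighbors, forms a clique $B[u]$. Put $\delta=(K+1)/N$. For random vertices $u$ and $z$,

$$(5.3)\qquad\text{if the tag of }z\text{ is uniform given }u,\text{ then }\Pr\big[z\in B[u]\big]\le\delta .$$

Call a slot *active* if its owner is adjacent in $G$ to the owner of one of the slot's proper ancestors *in the same phase*. We show that almost every vertex must commit to a single position.

LEMMA 5.4. *(a) At each level, the vertices owning two or more active slots have total measure $O(\delta)$.*

*(b) For all terminals $v$ outside a set of measure $O(\delta)$, the slots in the bush of $v$ whose owners are adjacent to $v$ lie on one downward path, and their owners are pairwise adjacent.*

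*Proof.* Run the experiment that produces a vertex or terminal $u$.

In (a), the *candidates* are the slots drawn on the threads. Two candidates are *unrelated* if they are drawn on different threads. Condition on the bush and on $x_1,\dots,x_t$.

In (b), the candidates are the non-root slots of the bush. Two are unrelated if neither is an ancestor of the other. Condition on the probes. These can be drawn in advance, one for each string of labels, because their distribution does not depend on the slots.

In both cases there are $O(1)$ candidates. The tag of $u$ is uniform given any candidate. Of two unrelated candidates, either can be drawn after the other, so the tag of either owner is uniform given the other owner. By (5.3), with probability $1-O(\delta)$ both of the following hold:

- $u\notin B[z]$ for every owner $z$ of a candidate;
- owners of unrelated candidates are neither equal nor adjacent.

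By the first property, all owners of candidates that are adjacent to $u$ lie in the clique $B[u]$. By the second, no two of the corresponding candidates are unrelated. This proves (b). In (a) it shows that at most one thread contains an owner adjacent to $u$, so at most one slot of $u$ is active. ∎

For a slot $q$ at level $sm$, define
$$W(q)=\prod_{r=1}^{s}\big(1+\text{the number of active phase-}r\text{ slots on the path to }q\big).$$
Let $W_s$ be the maximum of $W(q)$ over the level-$sm$ slots of a bush of height $dm$, or $0$ if there are none. Thus $W_0=1$.

LEMMA 5.5. *For $1\le s\le d$, $\ \mathbf E[W_s]\le9.75\sqrt m\;\mathbf E[W_{s-1}]+O(\delta)$.*

*Proof.* For each integer $1\le z\le(m+1)^d$, put $f_z=\Pr[W_{s-1}\ge z]$. Let $A_z$ be the set of active phase-$s$ slots whose ancestor $q_0$ at level $(s-1)m$ has $W(q_0)\ge z$. Let $H_z$ be the largest number of slots of $A_z$ on one downward path of the bush.

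If the path from $q_0$ down to a level-$sm$ slot $q$ has $g$ active slots in phase $s$, then $W(q)=W(q_0)(1+g)$. Also $H_z\ge g$ for every $z\le W(q_0)$. Hence
$$W_s\le W_{s-1}+\sum_zH_z .$$

A vertex can own a slot of $A_z$ only if *its own* bush contains a slot $q_0$ at level $(s-1)m$ with $W(q_0)\ge z$. At each of the $m$ levels of the phase, such vertices have measure $f_z$. By Lemma 5.4(a), and since each vertex owns $O(1)$ slots,
$$\mu(A_z)\le mf_z+O(\delta).$$

We also have $\Pr[H_z\ge1]\le f_z$ and $H_z\le m\le k$. Let $\tau=\lceil4\sqrt m\,\rceil\le5\sqrt m$. Bound $\Pr[H_z\ge t]$ by $f_z$ for $t\le\tau$, and by Lemma 5.3 for $t>\tau$. This gives
$$\mathbf E[H_z]\le\tau f_z+15\mu(A_z)/\tau\le8.75\sqrt m\,f_z+O(\delta).$$
Summing over $z$, with $\sum_zf_z=\mathbf E[W_{s-1}]$, proves the lemma. ∎

*Proof of Theorem 1.1(b).* Lemma 5.2 handles YES instances. In a NO instance, let $v$ be a terminal satisfying Lemma 5.4(b). Each weighted clique of $G$ containing $v$ is witnessed by $d$ slots on a full path, whose owners are adjacent to $v$. All these witnesses lie on one downward path. The deepest of them lies on a full path, so they all lie on that full path. Let $q$ be its last slot.

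The owners of the witnesses are pairwise adjacent. So in each phase, every witness except possibly the highest is active. Thus $v$ lies in at most $W(q)$ weighted cliques. Each exceptional terminal lies in $O(1)$ weighted sets. By Lemma 5.5,
$$w(G)\le m^{-d}\,\mathbf E[W_d]+O(\delta)\le(9.75/\sqrt m)^d+O(\delta).$$
This is at most $(10/\sqrt m)^d$ once $N/(K+1)$ is a large enough constant. ∎

## 6 An Approximation Algorithm

We turn to Theorem 1.1(a). Set
$$\rho=\frac1{32\lceil\sqrt{k/d}\,\rceil},\qquad\theta=1-8\rho,\qquad D=\min\big\{k+1,\ d+1+\lfloor\sqrt{kd}\rfloor\big\}.$$

**6.1 A Thinned Linear Program.** In this section a *path* is a nonempty sequence of at most $D$ distinct vertices. Its length $|p|$ is its number of vertices, and a dot denotes concatenation. Let $w_p$ be the total weight of the subsets of $p$ that contain its last vertex. The program is
$$\begin{aligned}\max\ &\sum_pw_px_p\\(\forall v)\quad&\sum_qx_{q\cdot v}\le1\\(\forall p,\ v\notin p)\quad&\sum_qx_{p\cdot q\cdot v}\le\rho\,x_p\\(\forall p)\quad&x_p\ge0 .\end{aligned}$$
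The sums range over all sequences $q$, possibly empty, for which the subscript is a path.

With $\rho=1$ and $D=k+1$ this is the program of [KS01]. With our $\rho$ it is no longer a relaxation, since every farm containing an edge is infeasible. It does, however, contain a thinned copy of every shallow forest.

LEMMA 6.1. *If $F$ is a rooted forest with at most $L=8(k+1)$ levels, then the optimum of the program is at least $(\rho/e)^d\,w(F)$.*

*Proof.* Put each vertex into a set $S$ independently with probability $\rho$. Let $F_S$ be the forest on $S$ with the ancestor relation of $F$, and define
$$x_p=\rho^{-1}\Pr[p\text{ is a root path of }F_S].$$

A vertex $v$ has a root path in $F_S$ only if $v\in S$, and then it has just one. This gives the first constraint.

For the second, we may assume that $p$ is a chain of $F$ ending at a proper ancestor $u$ of $v$, since otherwise the left side is zero. The events on the left are disjoint. Each implies that $p$ is a root path and that $v\in S$. Whether $p$ is a root path depends only on $u$ and its ancestors, so it is independent of whether $v\in S$. The left side is therefore at most $\rho x_p$.

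Let $h$ be covered by $F$, with deepest vertex $v$. Let $Y$ count the ancestors of $v$ in $S\setminus h$. If $h\subseteq S$ and $Y\le D-d-1$, then the root path of $v$ in $F_S$ has length at most $D$ and contains $h$. So $h$ contributes at least
$$w(h)\,\rho^{|h|-1}\Pr[Y\le D-d-1]$$
to the objective. It remains to show that this probability is at least $e^{-d}$.

We have $\mathbf E[Y]\le\rho L\le\sqrt{kd}/2$. If $D-d-1=\lfloor\sqrt{kd}\rfloor$, Markov's inequality gives probability at least $1/2$. Otherwise $k<d+\sqrt{kd}$, which forces $k<3d$, and
$$\Pr[Y=0]\ge(1-\rho)^L\ge\exp\big(-\tfrac{32}{31}\rho L\big)\ge e^{-d}.\qquad∎$$

**6.2 A Rounding Scheme.** Let $x$ be feasible, and ignore paths with $x_p=0$. The remaining paths are closed under taking prefixes.

1. Toss an independent coin for each path. The coin of a one-vertex path $v$ shows heads with probability $x_v/4$. The coin of a longer path $p\cdot v$ shows heads with probability $\theta x_{p\cdot v}/x_p$. A path is *alive* if the coins of all its prefixes, including itself, show heads.
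2. A *rival* of a path is a different path that has the same last vertex and is *at least as long*. A path *wins* if it is alive and none of its rivals is.
3. Each vertex ends at most one winning path. Make $u$ an ancestor of $v$ if the winning path of $u$ is a proper prefix of the winning path of $v$. Leave vertices with no winning path isolated.

The output is a rooted forest with at most $D\le k+1$ levels. A path can win even if some of its prefixes lose, so a weighted set depends only on the contests for its own vertices.

THEOREM 6.1. *The output has expected weight at least $2^{-(d+3)}e^{-2d/3}\sum_pw_px_p$. A farm of at least this weight can be found deterministically, in time polynomial in $n^D$ and the bit length of the data.*

*Proof.* Fix a path $p=(v_1,\dots,v_\ell)$, and write $p_i$ for its prefix of length $i$. It is alive with probability $\theta^{\ell-1}x_p/4$. Condition on this event. The coins of paths that are not prefixes of $p$ remain independent.

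Let $p'$ be a rival of $p_i$, and let $j$ be the length of the longest common prefix of $p'$ and $p$. Then $j<i$, because $p'$ ends in $v_i$, repeats no vertex, and differs from $p_i$.

The rivals with $j=0$ have total conditional probability at most $\frac14\sum_qx_{q\cdot v_i}\le\frac14$ of being alive. A rival with $j\ge1$ is alive with conditional probability
$$\theta^{|p'|-j}\,x_{p'}/x_{p_j}\ \le\ \theta^{\,i-j}\,x_{p'}/x_{p_j}.$$
This is where we use the priority given to longer paths. By the constraint for $p_j$ and $v_i$, the rivals with a given $j$ contribute at most $\rho\theta^{i-j}$ in total. Hence $p_i$ loses with conditional probability at most
$$\frac14+\frac{\rho}{1-\theta}=\frac38<\frac12 .$$

Let $h\subseteq p$ be a weighted set containing $v_\ell$. Let $E_{p,h}$ be the event that $p_i$ wins for every $v_i\in h$. Given that $p$ is alive, each event "$p_i$ wins" is decreasing in the remaining coins. Harris's inequality [Har60] states that decreasing events in a product space are positively correlated. Therefore
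$$\Pr[E_{p,h}]\ge\tfrac14\,\theta^{D-1}x_p\,2^{-(d+1)} .$$
Since $1-\theta\le\frac14\sqrt{d/k}\le\frac14$ and $D-1\le2\sqrt{kd}$,
$$\theta^{D-1}\ge\exp\big(-\tfrac43(1-\theta)(D-1)\big)\ge e^{-2d/3}.$$

If $E_{p,h}$ occurs, the output covers $h$. For a given $h$, it occurs for at most one $p$, namely the longest of the winning paths of the vertices of $h$. So the output weighs at least
$$\Phi=\sum_{p,h}w(h)\,\mathbf 1[E_{p,h}],$$
and $\mathbf E[\Phi]$ satisfies the stated bound.

To derandomize, fix the coins one at a time without lowering the conditional expectation of $\Phi$. The event $E_{p,h}$ says that the coins along $p$ show heads and that no path in an explicit list is alive. Set the coins along $p$ to heads. The probability that no listed path is alive can then be computed from the leaves of the prefix tree upward, because disjoint subtrees use independent coins. This remains true when some coins have been fixed, so every conditional expectation can be computed exactly within the stated time. ∎

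*Proof of Theorem 1.1(a).* The program has size $n^{O(D)}$, and $D=O(\sqrt{kd})$. Solve it and round the solution. By Theorem 4.1, Lemma 6.1 and Theorem 6.1, the ratio to any graph of pathwidth at most $k$ is at most
$$2^{d+2}\cdot(e/\rho)^d\cdot2^{d+3}e^{2d/3}=32\Big(128\,e^{5/3}\big\lceil\sqrt{k/d}\,\big\rceil\Big)^d,$$
and $128e^{5/3}<700$. ∎

## 7 Conclusions

For both windmill farms and hyperpaths, the best approximation ratio at width $k$ and order $d$ is $(\Theta(k/d))^{d/2}$, unless P = NP. It is attained by farms with only $O(\sqrt{kd})$ levels. The lower bound applies to general hypertrees as well. We make no such claim for the upper bound, because Theorem 4.1 uses the linear order of the bags.

Our constants are large, so the algorithm improves on spanning trees only for large $k$. It would be useful to know the correct leading constant for edge weights, and the correct base of the exponential when $d=k$. We also do not know whether time $n^{\Omega(\sqrt k)}$ is necessary to reach ratio $O(\sqrt k)$.
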